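# Fundamental Bounds and Efficient Estimation for Event Detection with Hidden Detector Memory, with Application to Paralyzable Dead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic limits of parameter estimation from gated event detectors whose internal state is not observed. Jorgensen and Johnson found these limits for nonparalyzable dead time and gating rules with convergent sampling frequencies, and left paralyzable dead time open. We remove both restrictions. For finite-state detectors satisfying a combinatorial forgetting condition, we compute the optimal local risk under every causal gating rule. Maximum likelihood and one-step estimators attain it whenever the rule identifies the parameter. We then find the exact local minimax risk over gating rules and estimators jointly, and attain it without knowledge of the parameter. The theory covers paralyzable, hybrid, random and electronics dead times, afterpulsing, detector arrays and Markov-modulated sources. For a paralyzable detector without gating, we derive the Fisher information and classify the rate profiles that cannot be distinguished. With optimal gating, paralysis never increases the asymptotic mean squared error, and it lowers it by at most a factor of three. The factor three is sharp when the detector status is recorded. A factor of two can be approached even when it is not.

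## I. Introduction

We study parameter estimation from a periodically illuminated particle or photon detector that has memory. The standard example is dead time. A *nonparalyzable* (Type I) detector is blind for $D$ time bins after each detection, so its state can be read from its record. In a *paralyzable* (Type II) detector, unrecorded arrivals prolong the blind interval, and the state is hidden. In either case the experimenter may open and close a gate in response to the data.

For Type I detectors, Jorgensen and Johnson [1] proved local asymptotic normality (LAN), convolution and minimax bounds, and the efficiency of maximum likelihood and one-step estimators. Their proofs use two features: the likelihood is a product of Bernoulli terms, and the frequency with which each phase is sampled has a deterministic limit. They list Type II dead time, longer memory, detector arrays and stochastic rates as open extensions. We treat all four in a finite-state model, and we drop the convergence assumption.

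Section II defines the model. In Section III we find the optimal local risk under an arbitrary gating rule (Theorem 1) and a minimax bound that holds for all rules at once (Theorem 2). Section IV shows that both are attained (Theorems 3 and 4). Theorems 1–4 of [1] are special cases of these results. In Section V we specialize to paralyzable detectors. We describe exactly when the ungated detector identifies the parameter, and we prove the sharp comparison with Type I detectors (Theorem 5). The proofs are in the appendices.

### A. Examples of event detection with hidden memory

Paralyzable dead time is a standard model for radiation counters [3], [4]. The hybrid model of Albert and Nelson [5] interpolates between the two types. In single-photon lidar, the timing electronics can miss an avalanche that still blinds the diode [6]. The state is also hidden when the recovery time is random or the source fluctuates.

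### B. Existing approaches and their limitations

The classical theory of Type II counters gives interval laws and count moments, mainly at constant rate [3], [4].

The strongest result on gating that we know is the sequel [2] to [1]. It describes the achievable Type I gating frequencies as a polytope, and gives an adaptive rule that minimizes the trace of the inverse information over this polytope. It retains both restrictions of [1]. With a hidden state, the information in a bin depends on the preceding record, so it is no longer a function of the phase alone.

### C. Related work

LAN and asymptotic normality for hidden Markov models without feedback are established in [7]–[9]. Controlling likelihood derivatives through forgetting comes from that literature. Thorbergsson and Hooker [10] optimize expected Fisher information in controlled hidden Markov models by dynamic programming under mixing conditions.

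Subrectangular matrices were introduced by Kaijser [11]. Platzman [12] used them for finite-memory approximation in partially observed control, and our construction of near-optimal rules is related to his.

Gaussian approximation of the posterior under a random quadratic likelihood is standard in Le Cam's theory [13]; see [14] for adaptively collected data. Efficiency bounds over adaptive designs without hidden memory appear in [15], [16].

In Section V we use the observation, underlying Shearer's construction [17], that a $D$-dependent process whose points are more than $D$ apart is determined by its marginals. Bounding information by the probability that an algorithm reads each input is borrowed from the analysis of Boolean functions [18].

### Notation

We write $x_{0:t}=(x_0,\dots,x_t)$. The Loewner order is $\preceq$, the identity matrix is $I_d$, and $\zeta\sim\mathcal N(0,I_d)$. The oscillation $\operatorname{osc}u$ of a vector is its largest entry minus its smallest. A loss $W:\mathbb R^d\to[0,\infty)$ is *bowl-shaped* if its sublevel sets are closed, convex and symmetric. For $J\succ0$ put
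$$w(J)=\mathbb E\,W(J^{-1/2}\zeta),$$
and define $w_b$ in the same way from the truncated loss $b\wedge W$. For squared Euclidean loss, $w(J)=\operatorname{tr}J^{-1}$.

## II. Model formulation

### A. Observation model

Time is discrete, the period is $K$, and the parameter is $\theta\in\Theta\subset\mathbb R^d$. A detector has finite sets of hidden states, gate settings and outputs. It is specified by an initial law $\nu(\theta)$, written as a row vector, and by nonnegative matrices $M_t(g,y;\theta)$. These are $K$-periodic in $t$, and $\sum_yM_t(g,y;\theta)$ is stochastic.

In bin $t$ the state is $\xi_t$, and the experimenter observes the gate and output $X_t=(G_t,Y_t)$. The dynamics are
$$P_\theta(Y_t=y,\ \xi_{t+1}=j\mid \xi_{0:t},X_{0:t-1},G_t)=M_t(G_t,y;\theta)_{\xi_tj}.$$

A *gating rule* computes $G_t$ from $X_{0:t-1}$ and an independent random seed. It may depend on the horizon $T$, but it has no access to the unknown parameter. We impose no other condition on it.

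### B. Physical examples

Let $Z_t\sim\operatorname{Ber}(p_t(\theta))$ be independent arrivals with $K$-periodic probabilities in $(0,1)$. Let $U_t\sim\operatorname{Ber}(\kappa)$ be independent coins. The *hybrid detector* has gate $G_t\in\{0,1\}$, timer $\xi_t\in\{0,\dots,D\}$ with $\xi_0=0$, and dynamics
$$Y_t=G_tZ_t\mathbf 1\{\xi_t=0\},\qquad
\xi_{t+1}=\begin{cases}D,& G_tZ_t=1\text{ and }(\xi_t=0\text{ or }U_t=1),\\ (\xi_t-1)_+,&\text{otherwise.}\end{cases}\tag{1}$$
Thus a closed gate blocks arrivals. Type I is $\kappa=0$ and Type II is $\kappa=1$. We say that *the status is recorded* if $\mathbf 1\{\xi_t>0\}$ is added to the output.

If the gate stays closed for $D$ bins after each detection, then (1) is the observation model of [1], whatever the value of $\kappa$.

We also allow any combination of the following features.

1. The dead time is random and bounded. Its law, and $\kappa$, may depend on $\theta$.
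2. A second timer, started by recorded events, suppresses recording.
3. Finitely many detectors have separate gates and possibly correlated arrivals.
4. The arrival probabilities depend on a hidden finite Markov chain with a primitive transition matrix, which may depend on $\theta$.
5. The arrival probabilities depend on the detections in a fixed number of preceding bins, as in afterpulsing.

### C. Likelihood and information process

For a *word* $\omega=x_{0:n-1}$, put $M(\omega;\theta)=M_0(x_0;\theta)\cdots M_{n-1}(x_{n-1};\theta)$. Let $\alpha_t=\nu M(X_{0:t-1})$. Then $\varphi_t=\alpha_t/(\alpha_t\mathbf 1)$ is the conditional law of $\xi_t$ given $X_{0:t-1}$.

Let $\mathcal F_t=\sigma(X_{0:t-1},G_t)$. Up to a term that does not depend on $\theta$, the log-likelihood is
$$\ell_T(\theta)=\log(\alpha_T\mathbf 1)=\sum_{t<T}\psi_t(\theta),\qquad \psi_t(\theta)=\log P_\theta(Y_t\mid\mathcal F_t).$$
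It can be evaluated in time linear in $T$ without knowing the gating rule. Define
$$\Delta_T(\theta)=\frac{\nabla\ell_T(\theta)}{\sqrt T},\qquad J_T(\theta)=\frac1T\sum_{t<T}\mathbb E_\theta\big[\nabla\psi_t(\theta)\nabla\psi_t(\theta)^\top\mid\mathcal F_t\big].$$
The Fisher information of the record is $T\,\mathbb E_\theta J_T(\theta)$. In the model of [1],
$$J_T(\theta)=\frac1T\sum_{t<T}G_t\mathcal I_t(\theta),\qquad \mathcal I_t=\frac{\nabla p_t\nabla p_t^\top}{p_t(1-p_t)}.\tag{2}$$

## III. Asymptotic estimation bounds and Fisher information

Fix $\theta_0\in\operatorname{int}\Theta$, and write $\Delta_T,J_T$ for the values at $\theta_0$. Stochastic order symbols refer to $P_{\theta_0}$ unless stated otherwise.

### A. Regularity assumptions and local expansion

A nonnegative matrix is *subrectangular* if the positions of its positive entries form a nonempty product set. A word $\omega$ is *good* if $M(\omega)$ is subrectangular. It is *feasible from* a state $i$ if row $i$ of $M(\omega)$ is nonzero.

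**Assumption 1.**

1. The set $\Theta$ is compact. On an open set containing it, each entry of $\nu$ and of the $M_t$ is either identically zero, or positive and $C^3$.
2. There is a multiple $m$ of $K$ with the following property. For every state $i$ and every deterministic gating rule, some good word of length $m$ is consistent with the rule and feasible from $i$.

Condition 2 is the forgetting condition. It concerns only the zero patterns of finitely many matrices.

It cannot simply be deleted. Suppose a hidden fair bit, drawn once, decides whether the output is always $Z_t$ or always $1-Z_t$, where $p_t=\theta$ and $\theta_0=1/2$. Then $\Delta_T=J_T=0$ by symmetry. Yet the log-likelihood ratio at $\theta_0+h/\sqrt T$ converges in law to $\log\cosh(2h\zeta)-2h^2$, so the expansion (3) below fails.

The next assumption is needed only when we optimize the gating rule.

**Assumption 2.** Under independent, uniformly random gate settings, the chain $(\xi_{nK})_{n\ge0}$ has a closed irreducible class $\mathcal S_0$ that carries $\nu$.

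**Proposition 1.** Consider any detector of Section II-B, started idle and with no earlier detections. Suppose that its defining probabilities satisfy Condition 1 of Assumption 1, and that every arrival pattern always has positive probability. Then Assumptions 1 and 2 hold.

**Proposition 2 (Local expansion).** Under Assumption 1, for every sequence of gating rules and every $c<\infty$,
$$\sup_{\|h\|\le c}\Big|\ell_T(\theta_0+h/\sqrt T)-\ell_T(\theta_0)-h^\top\Delta_T+\tfrac12h^\top J_Th\Big|=O_P(T^{-1/2}).\tag{3}$$
Moreover, $\Delta_T$ and $J_T$ are $O_P(1)$. For bounded $h_T$, the laws of the record under $\theta_0$ and $\theta_0+h_T/\sqrt T$ are mutually contiguous. If $J_T$ converges in probability to a deterministic matrix $\mathcal I_0$, then $\Delta_T\Rightarrow\mathcal N(0,\mathcal I_0)$, so LAN holds.

### B. Lower bounds for a given gating rule

In general $J_T$ remains random. For example, a rule may choose between two acquisition schemes according to the sign of the score at time $T/2$. Passing to subsequences, as suggested in [1, Section III-C], then need not produce a deterministic limit.

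We therefore measure performance by a local average of the risk. Draw $h\sim\mathcal N(0,\sigma^2I_d)$, conditioned on $\theta=\theta_0+h/\sqrt T\in\Theta$, and draw the record under $\theta$. Write $P_\sigma$ for the joint law, and set
$$R_{\sigma,T}(\hat\theta)=\mathbb E_\sigma W\big(\sqrt T(\hat\theta-\theta)\big).$$

**Theorem 1.** Under Assumption 1, for every sequence of gating rules, every bounded bowl-shaped $W$ and every $\sigma>0$,
$$\inf_{\hat\theta}R_{\sigma,T}(\hat\theta)=\mathbb E_\sigma\, w(J_T+\sigma^{-2}I_d)+o(1).$$

The theorem requires neither convergence nor invertibility of $J_T$.

**Corollary 1.** Suppose also that $J_T\to\mathcal I_0\succ0$ in probability. Then the limit law of every regular estimator is a convolution of $\mathcal N(0,\mathcal I_0^{-1})$ with another law. For every bowl-shaped $W$ and every estimator sequence,
$$\lim_{b\to\infty}\lim_{c\to\infty}\liminf_{T\to\infty}\ \sup_{\|\theta-\theta_0\|\le c/\sqrt T}\mathbb E_\theta\big[b\wedge W(\sqrt T(\hat\theta_T-\theta))\big]\ \ge\ w(\mathcal I_0).\tag{4}$$

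By (2), this contains Theorems 1 and 2 of [1].

### C. A lower bound over all gating rules

Let $\mathcal C_T(\theta)$ be the set of matrices $\mathbb E_\theta J_T(\theta)$ obtained as the gating rule varies. It is a polytope, because every rule is a mixture of finitely many deterministic ones.

**Proposition 3.** Under Assumptions 1 and 2, $\mathcal C_T(\theta)$ converges in Hausdorff distance, uniformly on $\Theta$, to a compact convex set $\mathcal C(\theta)$ that is continuous in $\theta$. Moreover,
$$\mathbb E_\theta\operatorname{dist}\big(J_T(\theta),\mathcal C(\theta)\big)\to0$$
uniformly over $\theta\in\Theta$ and all gating rules.

In Theorems 2 and 4, let $W$ be bowl-shaped, of at most polynomial growth, and such that $W(u)\to\infty$ as $\|u\|\to\infty$. Set $w(J)=\infty$ for singular $J$. Then $w$ is a continuous map from the positive semidefinite matrices to $[0,\infty]$. Define
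$$V(\theta)=\min_{J\in\mathcal C(\theta)}w(J).$$

**Theorem 2.** Under Assumptions 1 and 2, the left side of (4) is at least $V(\theta_0)$ for every sequence of gating rules and estimators.

The rules here may be designed with knowledge of $\theta_0$, and their sampling frequencies need not converge.

## IV. Efficient estimators

### A. Maximum likelihood and one-step estimation

Define the conditional squared Hellinger distance
$$e_t(\theta)=1-\sum_y\sqrt{P_\theta(y\mid\mathcal F_t)\,P_{\theta_0}(y\mid\mathcal F_t)}.$$

**Assumption 3.** The gating rules identify $\theta_0$ in the following sense.

1. For each $\theta\ne\theta_0$ in $\Theta$, there is $c(\theta)>0$ with $P_{\theta_0}\big(\sum_{t<T}e_t(\theta)\ge c(\theta)T\big)\to1$.
2. There is $c_0>0$ with $P_{\theta_0}(J_T\succeq c_0I_d)\to1$.

In the model of [1], $e_t(\theta)$ is $G_t$ times the squared Hellinger distance between two Bernoulli laws. The assumptions of [1] therefore imply Assumption 3.

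A maximum likelihood estimator (MLE) is any maximizer of $\ell_T$ on $\Theta$. Given a pilot $\tilde\theta_T\in\Theta$, the one-step estimator is
$$\hat\theta_T^{\rm os}=\tilde\theta_T+\hat J_T^{-1}\,\frac{\nabla\ell_T(\tilde\theta_T)}T,\qquad \hat J_T=\frac1T\sum_{t<T}\nabla\psi_t(\tilde\theta_T)\nabla\psi_t(\tilde\theta_T)^\top.$$
We keep the pilot if $\hat J_T$ is singular. The proof uses only
$$\hat J_T-J_T=O_P\big(\|\tilde\theta_T-\theta_0\|+T^{-1/2}\big),\tag{5}$$
which also holds for the plug-in matrix of [1].

**Theorem 3.** Let Assumptions 1 and 3 hold. Let $\hat\theta_T$ be an MLE, or a one-step estimator whose pilot has error $o_P(T^{-1/4})$. Then:

1. $\sqrt T(\hat\theta_T-\theta_0)=J_T^{-1}\Delta_T+o_P(1)$.
2. For every bounded bowl-shaped $W$,
$$\lim_{\sigma\to\infty}\limsup_{T\to\infty}\Big[R_{\sigma,T}(\hat\theta_T)-\inf_{\hat\theta}R_{\sigma,T}(\hat\theta)\Big]=0.$$
3. If $J_T\to\mathcal I_0$ in probability, then $\sqrt T(\hat\theta_T-\theta_T)\Rightarrow\mathcal N(0,\mathcal I_0^{-1})$ under every sequence $\theta_T=\theta_0+O(T^{-1/2})$. In particular, $\hat\theta_T$ is regular and attains (4).

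The one-step estimator does not need Condition 1 of Assumption 3.

### B. Attaining the bound over all gating rules

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that some reference gating rule satisfies Assumption 3 at every point of a set $\Theta_0\subset\operatorname{int}\Theta$. Then there is one sequence of gating rules and one-step estimators such that, for every $\theta_0\in\Theta_0$,
$$\lim_{b\to\infty}\lim_{c\to\infty}\limsup_{T\to\infty}\ \sup_{\|\theta-\theta_0\|\le c/\sqrt T}\mathbb E_\theta\big[b\wedge W(\sqrt T(\hat\theta_T-\theta))\big]=V(\theta_0)<\infty.$$

Together, Theorems 2 and 4 identify $V$ as the local minimax risk of the detector itself.

## V. Application to paralyzable detectors

In this section the detector is (1), $\kappa$ is known, and the $p_r$ are $C^3$ near the compact set $\Theta$.

Suppose that $\theta\mapsto(p_r(\theta))_{r<K}$ is injective and that the gradients $\nabla p_r$ span $\mathbb R^d$. As a reference rule, keep the gate open except during the $D$ bins after each detection. This is the free-running process of [1]. Its gating frequencies converge [1, Appendix A], and they are positive because $D$ bins without arrivals leave the gate open. Hence Assumption 3 holds, and Theorem 4 applies at every interior point, for every $\kappa$.

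### A. Estimation without gating

Take $\kappa=1$, $D\ge1$ and $G_t\equiv1$, with the status not recorded. For $t\ge D$ the probability of a detection is
$$\mu_t=p_t\prod_{s=1}^D(1-p_{t-s}).$$
Extend $\mu$ periodically. Set $A_{r,k}=1$ for $0\le k\le D$, and for $k>D$ define
$$f_{r,k}=\mu_{r+k}A_{r,k-D-1},\qquad A_{r,k}=A_{r,k-1}-f_{r,k}.$$

**Proposition 4.** The information $J_T$ converges in probability to
$$\mathcal I_0=\frac1K\sum_{r=0}^{K-1}\mu_r\sum_{k>D}\frac{\nabla f_{r,k}\nabla f_{r,k}^\top}{f_{r,k}},$$
evaluated at $\theta_0$. Assumption 3 holds if and only if $\mu(\theta)\ne\mu(\theta_0)$ for all $\theta\ne\theta_0$ and the vectors $\nabla\mu_r(\theta_0)$ span $\mathbb R^d$.

Identifiability of $p$ is therefore not enough. For constant rates, the map from arrival rate to detection rate is classically two-to-one [3]. The next result shows that the ambiguity remains twofold for every period $K$.

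For $p\in(0,1)^K$, let $\varrho(p)$ be the spectral radius of the one-period transition matrix of the recurrence
$$x_t=\frac{p_t}{1-p_t}\sum_{s=1}^Dx_{t-s}.\tag{6}$$

**Proposition 5.** At most two profiles in $(0,1)^K$ have the same $\mu$. If $\varrho(p)\ne1$, exactly one profile $p'\ne p$ has the same $\mu$ as $p$. It exceeds $p$ at every phase if $\varrho(p)<1$, and lies below $p$ at every phase if $\varrho(p)>1$. If $\varrho(p)=1$, the Jacobian of $p\mapsto\mu$ is singular.

### B. Comparison with nonparalyzable dead time

Let $\mathcal C_T^{\rm I}$, $\mathcal C^{\rm I}$ and $V^{\rm I}$ refer to the Type I detector with the same arrivals and the same $D$. Use squared Euclidean loss, and put $c_D=\min\{3,D+1\}$.

**Theorem 5.**

1. Let $\kappa\in[0,1]$, with the status recorded or not. For every $T$ and $\theta$ we have $\mathcal C_T^{\rm I}(\theta)\subset\mathcal C_T(\theta)$. Each $J\in\mathcal C_T(\theta)$ satisfies $J\preceq c_DJ'$ for some $J'\in\mathcal C_T^{\rm I}(\theta)$. Consequently,
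$$V^{\rm I}(\theta)/c_D\ \le\ V(\theta)\ \le\ V^{\rm I}(\theta).$$
2. For $\kappa=1$ with the status recorded, the supremum of $V^{\rm I}/V$ over arrival models equals $c_D$, for every $D$.
3. For $\kappa=1$ with the status not recorded and $D\ge1$, this supremum is at least $2$, even over constant-rate models.

The gain arises because an arrival during dead time moves the recovery time and so leaves a trace in the record. A Type I detector erases that arrival completely. It can therefore be strictly suboptimal to shield a paralyzable detector while it is dead.

## VI. Conclusion

The lower bounds and efficiency theorems of [1] extend to detectors with hidden finite memory. In local-average form, they hold without any convergence of the gating rule. The joint optimum over gating and estimation is $V(\theta)$, and it is attained adaptively.

Some questions remain. For $D\ge2$ without a recorded status, we have only placed the largest gain from paralysis between $2$ and $3$. The rule in Theorem 4 uses the horizon, unlike that of [2], and we make no claim about its computational cost. Continuous time and infinite state spaces are not covered.

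## Appendix A. Forgetting in the physical examples

*Proof of Proposition 1.* The matrix entries are sums of products of the defining probabilities, so the smoothness condition holds. For forgetting, note that a nonzero product with a subrectangular factor is subrectangular.

First take one detector, with features 1 and 2 allowed. Let $D$ bound all its timers, and take $m\ge2D$. A detection can occur only from the idle state. Any $D$ consecutive bins with $G_tZ_t=0$ lead to that state.

Let there be no arrivals in the first $D$ bins. If the rule opens the gate during the next $D$ bins, place an arrival in the first open bin. It is detected, and the matrix for that bin has exactly one nonzero row. If the gate stays closed, the product of these $D$ matrices has exactly one nonzero column. In both cases the word is good.

For an array, use this strategy at all detectors simultaneously. Since all arrival patterns are possible, the support of the word matrix is the product of the individual supports. A hidden environment contributes the support of the $m$th power of its transition matrix, which is full for large $m$. Under feature 5, the initial list of recent detections does not affect feasibility, and for large $m$ the final list is determined by the word. Each of these operations preserves subrectangularity.

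Finally, a long run without arrivals leads from any state to the idle state with no recent detections and any prescribed environment. Hence the states reachable at multiples of $K$ form one closed irreducible class. ∎

## Appendix B. Derivations for paralyzable detectors

*Proof of Proposition 4.* Suppose a detection occurs at time $r$. The next one occurs at $r+k$ exactly when $k>D$ and both of the following hold:

- there is no detection in $(r,r+k-D-1]$;
- bin $r+k$ has an arrival, and the preceding $D$ bins have none.

These events involve disjoint bins. By induction, the gap has law $f_{r,\cdot}$ and survival function $A_{r,\cdot}$.

Successive gaps that start at phase $r$ are independent and identically distributed, with geometric tails. The sequence $Y_t$ is $D$-dependent, so there are $T\mu_r/K+o_P(T)$ such gaps.

Within a gap of length $k$, the partial sums of $\nabla\psi_t$ are bounded by $Ck$. Indeed, each is the logarithmic derivative of a sum of products of at most $k$ factors $p_t$ or $1-p_t$. The full sum is $\nabla\log f_{r,k}$. By the martingale isometry, the conditional covariances summed over the gap have mean $\sum_k\nabla f_{r,k}\nabla f_{r,k}^\top/f_{r,k}$, which is finite. The law of large numbers gives the limit of $J_T$. The incomplete last gap is handled by sandwiching, since the summands are positive semidefinite.

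Every $f_{r,k}$ is a polynomial in $\mu$, and $f_{r,D+1}=\mu_{r+D+1}$. Thus $v^\top\mathcal I_0v=0$ if and only if $v^\top\nabla\mu_r=0$ for all $r$.

If $\mu(\theta)=\mu(\theta_0)$, then $e_t(\theta)=0$ after the first detection. Otherwise the two vectors differ at some phase $r+D+1$. Then $e_t(\theta)$ equals a fixed positive number $D+1$ bins after every detection at phase $r$, and such times have positive frequency. ∎

*Proof of Proposition 5.* Associate with $p$ a positive sequence $(Q_t)_{t\in\mathbb Z}$ by $Q_t/Q_{t-1}=1-p_t$. The definition of $\mu$ becomes
$$Q_t=Q_{t-1}-\mu_tQ_{t-D-1}.\tag{7}$$
Every positive solution of (7) is strictly decreasing. Hence the profiles with a given $\mu$ correspond, up to scaling, to the positive solutions with $Q_{t+K}/Q_t$ constant.

A sequence $Q'_t=Q_tv_t$ solves (7) if and only if
$$(1-p_t)(v_t-v_{t-1})=p_t(v_{t-1}-v_{t-D-1}).$$
Equivalently, the increments of $v$ solve (6).

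The one-step matrices of (6) have a positive first row and a positive subdiagonal, so the one-period matrix is primitive. By the Perron–Frobenius theorem, (6) has, up to scaling, exactly one nonzero nonnegative solution with $x_{t+K}=cx_t$ for some $c>0$. This solution is positive, and $c=\varrho(p)$.

If $\varrho(p)<1$, take $v_t=\sum_{s>t}x_s$. If $\varrho(p)>1$, take $v_t=\sum_{s\le t}x_s$. Then $1-p'_t=(1-p_t)v_t/v_{t-1}$ defines a second profile, ordered as claimed. If $\varrho(p)=1$, then $x$ is periodic, and by (6) the derivative of $\log\mu$ in the direction $((1-p_t)x_t)_t$ vanishes.

It remains to exclude a third profile. Iterate the map $z\mapsto\big(\mu_t/\prod_{s=1}^D(1-z_{t-s})\big)_t$, starting from $z=0$. The iterates increase and stay below every profile with the given $\mu$. They therefore converge to a least such profile, which we now take as $p$.

For any other profile, $v=Q'/Q$ is nonincreasing and satisfies $v_{t+K}=cv_t$ with $c<1$. So $x_t=v_{t-1}-v_t$ is the Perron solution, and $v_t=\sum_{s>t}x_s$. This determines the other profile. ∎

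*Proof of Theorem 5.* **Part 1.** Closing the gate during dead time does not change a Type I experiment. The resulting rule can be run for any $\kappa$, which gives the inclusion.

For the upper bound, fix a gating rule and assume $D\ge1$, since $D=0$ is trivial. We reconstruct the record by reading only some of the $Z_t$. The seed and the coins $U_t$ are given; they carry no information about $\theta$.

The procedure runs in stages. At the start of a stage, at time $n$, it knows $X_{0:n-1}$ and $\xi_n$.

- If $\xi_n=0$, compute $G_n$, and read $Z_n$ if $G_n=1$. This determines $X_n$ and $\xi_{n+1}$.
- If $\xi_n=k>0$, the detector is dead throughout $[n,n+k-1]$, whatever the arrivals. The outputs on this interval are therefore known, and so are the gates. Read the bins of the interval that have $G_tU_t=1$ **from right to left**, and stop at the first arrival found. If it is at $u$, then $\xi_{n+k}=u+D+1-(n+k)$. If there is none, then $\xi_{n+k}=0$.

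Stop as soon as $X_{0:T-1}$ is known.

Each stage reads at most one arrival. After an arrival at $u$ is read, the next stage ends at $u+D$. So among any three arrivals that are read, the last is more than $D$ bins after the first. With $R_t$ the indicator that bin $t$ is read, this gives
$$R_t+\sum_{s=1}^DR_{t-s}Z_{t-s}\le c_D.\tag{8}$$

The decision to read bin $t$ does not depend on $Z_t$, so $R_t$ and $Z_t$ are independent. Put $\gamma_t=\mathbb E_\theta R_t/c_D$, with $\gamma_t=0$ for $t<0$. Taking expectations in (8),
$$\gamma_t+\sum_{s=1}^Dp_{t-s}\gamma_{t-s}\le1.\tag{9}$$

The transcript of the procedure has likelihood proportional to $\prod_t[p_t^{Z_t}(1-p_t)^{1-Z_t}]^{R_t}$. By the same independence, its Fisher information is $c_D\sum_t\gamma_t\mathcal I_t$. The record is a function of the transcript, so its information is at most this matrix.

Now use a time-dependent version of the randomized rule of [2]. Whenever a Type I detector is available in bin $t$, open it with probability
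$$\gamma_t\Big/\Big(1-\sum_{s=1}^Dp_{t-s}\gamma_{t-s}\Big),$$
where $0/0=0$. This is at most one by (9). Detections in distinct bins of $[t-D,t-1]$ are mutually exclusive, so induction gives $P_\theta(G_t=1)=\gamma_t$. By (2), this rule has information $\sum_t\gamma_t\mathcal I_t$.

This proves the statement for finite $T$. Proposition 3 carries it to the limit, which gives the bounds on $V$.

In the next two examples, $\Theta=[1/2,2]$, $\theta_0=1$ and $\varepsilon\downarrow0$. Since $d=1$, we have $V=1/\max\mathcal C$. We also use that (9) holds for every Type I rule when $\gamma_t$ denotes the probability of being both open and available.

**Part 3.** Let $p=1-\varepsilon\theta$ in every bin. By (9), the Type I information rate is at most
$$\frac{\varepsilon}{(1-\varepsilon)(1+D(1-\varepsilon))}.$$

For Type II, open the gate exactly when $t\equiv0$ or $1\pmod{D+1}$. Consecutive open bins are at most $D$ apart, while open bins two steps apart are $D+1$ apart. Numbering the open bins by $k$, we get $Y_k=Z_k(1-Z_{k-1})$.

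Consider the total count over $n$ open bins. The derivative of its mean is $n\varepsilon(1-2\varepsilon)+O(1)$. Its variance is at most $n\varepsilon+O(1)$, because adjacent terms are negatively correlated and all other pairs are independent. By the Cramér–Rao inequality, the information rate is at least $2\varepsilon(1-2\varepsilon)^2/(D+1)$. The ratio of the two bounds tends to $2$.

**Part 2.** The case $D=0$ is trivial, and $D=1$ follows from Part 3. For $D\ge2$, take $K=D+3$ and
$$p_0=p_1=1-\varepsilon\theta,\qquad p_2=\varepsilon\theta,\qquad p_r=\tfrac12\ \text{ otherwise}.$$
Each of the first three phases has information $\varepsilon/(1-\varepsilon)$. For Type I, (9) gives $\gamma_2+(1-\varepsilon)(\gamma_0+\gamma_1)\le1$, and likewise in every later period. The information per period is therefore at most $\varepsilon/(1-\varepsilon)^2$.

For Type II, open only phases $0,1,2$. The detector recovers before each new period, so the periods are independent. The detection gives the phase of the first arrival, and the status gives the phase of the last. The pairs $(1,1)$ and $(0,0)$ each have probability $\varepsilon\theta(1-\varepsilon\theta)^2$, and the pair $(0,2)$ has probability $\varepsilon\theta(1-\varepsilon\theta)$. Each of these three outcomes contributes $\varepsilon+O(\varepsilon^2)$ to the Fisher information. Together with Part 1, this shows that $V^{\rm I}/V\to3$. ∎

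## Appendix C. Proofs of main results

We use three standard results.

- *Anderson's inequality* [19, Lemma 8.5]. For a centered Gaussian vector $Z$ and bowl-shaped $W$, the function $a\mapsto\mathbb EW(Z+a)$ is minimized at $0$. In particular, $w$ is nonincreasing in the Loewner order.
- *The martingale central limit theorem* [20, Corollary 3.1]. Suppose the conditional variances of a martingale difference array sum to $s^2+o_P(1)$ for a constant $s^2$, and its fourth moments sum to $o(1)$. Then its sum converges in law to $\mathcal N(0,s^2)$.
- *The convolution theorem* [13, Chapter 6]. Under LAN with information $\mathcal I_0\succ0$, the limit law of a regular estimator has $\mathcal N(0,\mathcal I_0^{-1})$ as a convolution factor.

Let $\Theta'$ be a closed $r_0$-neighborhood of $\Theta$ inside the open set of Assumption 1. Let $\eta\in(0,1)$ be a lower bound, over $\Theta'$, for the positive entries of all word matrices of length $m$. Define $\chi_{s,t}=(1-\eta)^n$, where $n$ is the number of blocks $[jm,(j+1)m)\subset[s,t)$ whose observed word is good.

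Given the seed, the past and the current state, each block is good with probability at least $\eta$. Hence, for some $\rho<1$,
$$\mathbb E_\theta\chi_{s,t}\le C\rho^{t-s}.\tag{10}$$
Here and below, constants do not depend on $\theta$, on time or on the gating rule.

**Lemma 1.** Let the initial law be $\nu$ or a point mass, and let $1\le q<\infty$.

(a) Let $H_t$ be the supremum over $\Theta'$ of the norms of $\nabla^k\psi_t$ for $k=1,2,3$, and of $\nabla\log\varphi_t(i)$ for $\varphi_t(i)>0$. Then $\mathbb E_\theta H_t^q\le C_q$.

(b) Let $\omega=X_{0:t-1}$ and $\beta=M(\omega)\mathbf 1$. Then the maximum of $\|\nabla\log\beta_i-\nabla\log\beta_j\|$ over $\beta_i\beta_j>0$ has $q$th moment at most $C_q$.

(c) The normalized nonzero rows $\varphi_{i,\omega}=M(\omega)_{i\cdot}/\beta_i$ are within total variation distance $\chi_{0,t}$ of each other.

*Proof.* Put $u_t(i)=\log\alpha_t(i)$ and $a_t(i,j)=\log M_t(X_t)_{ij}$ on their supports, which do not depend on $\theta$. Then
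$$u_{t+1}(j)=\log\sum_ie^{u_t(i)+a_t(i,j)}.$$
Differentiate along a unit direction in parameter space. The first three derivatives of a function $\log\sum_ie^{z_i}$ are
$$Ez',\qquad Ez''+\operatorname{Var}z',\qquad Ez'''+3\operatorname{Cov}(z',z'')+E(z'-Ez')^3,\tag{11}$$
where the moments use weights proportional to $e^{z_i}$.

Let $O_{k,t}=1+\sup\operatorname{osc}u_t^{(k)}$, with the supremum over $\Theta'$ and all directions. Put
$$P_{1,t}=1,\qquad P_{2,t}=O_{1,t}^2,\qquad P_{3,t}=O_{1,t}^3+O_{1,t}O_{2,t}.$$
The derivatives of $a_t$ are bounded, so (11) gives
$$u_{t+1}^{(k)}=\Pi_tu_t^{(k)}+r_{k,t},\qquad\|r_{k,t}\|_\infty\le CP_{k,t}.$$
Here $\Pi_t(j,i)=\alpha_t(i)M_t(X_t)_{ij}/\alpha_{t+1}(j)$ is a stochastic matrix, so it does not increase oscillation.

Suppose the block starting at $s$ is good, with matrix $M$ supported on $A\times A'$. Then
$$(\Pi_{s+m-1}\cdots\Pi_s)(j,i)=\frac{\alpha_s(i)M_{ij}}{\sum_{i'}\alpha_s(i')M_{i'j}}\ge\eta\,\frac{\alpha_s(i)\mathbf 1_A(i)}{\alpha_s(A)}.$$
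The lower bound does not depend on $j$ and has total mass $\eta$. So this product contracts oscillation by the factor $1-\eta$. Unrolling the recursion,
$$O_{k,t}\le C+C\sum_{s<t}\chi_{s+1,t}P_{k,s}.$$
By Hölder's inequality and (10), the $s$th summand has $L^q$ norm at most $C\rho^{(t-s)/(2q)}\|P_{k,s}\|_{L^{2q}}$. Induction on $k$ now bounds every moment of $O_{k,t}$, uniformly in $t$.

We have
$$\psi_t=\log\sum_{i,j}e^{u_t(i)+a_t(i,j)}-\log\sum_ie^{u_t(i)}.$$
Two weighted averages of $u_t^{(k)}$ differ by at most its oscillation. So (11) gives $|\psi_t^{(k)}|\le C(O_{k,t}+P_{k,t})$. Similarly, $|(\log\varphi_t(i))'|\le O_{1,t}$. Directional derivatives control the derivative tensors by polarization, which proves (a).

For (b) and (c), apply the same pathwise recursion to $\mathbf 1^\top M_{t-1}^\top\cdots M_0^\top=\beta^\top$. Transposition preserves subrectangularity. The case $k=1$ bounds the quantity in (b) by $C\sum_{s\le t}\chi_{0,s}$, and (10) applies. The product of all the stochastic matrices in this recursion has rows $\varphi_{i,\omega}$, and it contracts oscillation by $\chi_{0,t}$. This proves (c). ∎

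*Proof of Proposition 2.* Write $s_t=\nabla\psi_t(\theta_0)$. The conditional support of $Y_t$ does not depend on $\theta$. Differentiating $\sum_yP_\theta(y\mid\mathcal F_t)=1$ therefore shows that $s_t$ and $\nabla^2\psi_t(\theta_0)+s_ts_t^\top$ are martingale differences.

By Lemma 1(a) and orthogonality, $\Delta_T$ and $J_T$ are bounded in $L^2$, and
$$\frac1T\sum_{t<T}s_ts_t^\top=J_T+O_P(T^{-1/2}),\qquad-\frac1T\nabla^2\ell_T(\theta_0)=J_T+O_P(T^{-1/2}).\tag{12}$$
The third derivative of $\ell_T$ is bounded by $\sum_tH_t=O_P(T)$, so Taylor's theorem gives (3). The limit law of $\Delta_T$ follows from the martingale central limit theorem and the Cramér–Wold device.

For $\theta,\theta'$ near $\theta_0$, expanding about $\theta$ gives
$$D_{\rm KL}(P_\theta\|P_{\theta'})\le\tfrac12\|\theta-\theta'\|^2\sum_{t<T}\mathbb E_\theta H_t\le CT\|\theta-\theta'\|^2.$$
For any laws $P,Q$ and any event $A$, we have $P(A)\log(1/Q(A))\le D_{\rm KL}(P\|Q)+\log2$. Contiguity in both directions follows. ∎

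*Proof of Theorem 1.* By Proposition 2 and dominated convergence in $h$, the law of the record under $P_\sigma$ is contiguous to its law under $\theta_0$. So under $P_\sigma$, the variables $\Delta_T,J_T$ are tight and the remainder in (3) tends to zero. Put
$$A_T=J_T+\sigma^{-2}I_d,\qquad \bar h_T=A_T^{-1}\Delta_T.$$

By (3), on each ball $\|h\|\le c$ the posterior density of $h$ is proportional to that of $\mathcal N(\bar h_T,A_T^{-1})$, up to a factor that tends uniformly to one in probability.

Both laws have small mass outside a large ball. For the posterior, the expected mass equals the prior mass. For the Gaussian, $\bar h_T$ is tight and $A_T^{-1}\preceq\sigma^2I_d$. Letting $T\to\infty$ and then $c\to\infty$, we obtain
$$\big\|\operatorname{Law}(h\mid X_{0:T-1})-\mathcal N(\bar h_T,A_T^{-1})\big\|_{\rm TV}\to0\quad\text{in }P_\sigma\text{-probability}.\tag{13}$$

Since $W$ is bounded, replacing the posterior by this Gaussian changes the risk by $o(1)$, uniformly over estimators. By Anderson's inequality, the Gaussian risk is minimized by $\sqrt T(\hat\theta-\theta_0)=\bar h_T$, where it equals $w(A_T)$. ∎

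*Proof of Corollary 1.* The convolution statement follows from LAN. For (4), apply Theorem 1 to $b\wedge W$. The supremum of the risk over $\|h\|\le c$ is at least
$$\mathbb E_\sigma w_b(J_T+\sigma^{-2}I_d)-b\,P(\sigma\|\zeta\|>c)-o(1).\tag{14}$$
Let $T$, $c$, $\sigma$ and $b$ tend to infinity, in this order. ∎

The next lemma shows that the information gathered in a long block depends on the past essentially only through the current filter $\varphi_t$. Let $F_B(i,\pi)$ be the Fisher information at $\theta$ of $B$ bins started from the known state $i$ under the rule $\pi$. For a probability vector $\varphi$, put $F_B(\varphi,\pi)=\sum_i\varphi(i)F_B(i,\pi)$. Lemma 1(a) gives $\|F_B(\varphi,\pi)\|\le CB$.

**Lemma 2.** Let $\mathcal H_t$ be generated by $X_{0:t-1}$ and the experimenter's random draws so far. Let $\tau$ be a stopping time that takes at most $N$ values, all multiples of $K$. Suppose a deterministic rule $\pi$, chosen at time $\tau$, is used on $[\tau,\tau+B)$. Let $\Sigma$ be the contribution of these bins to $TJ_T(\theta)$. Then
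$$\mathbb E_\theta\big\|\mathbb E_\theta[\Sigma\mid\mathcal H_\tau]-F_B(\varphi_\tau,\pi)\big\|\le C(N+\sqrt{NB}).$$

*Proof.* Let $S$ be the sum of $\nabla\psi_t(\theta)$ over the block. Orthogonality gives $\mathbb E[\Sigma\mid\mathcal H_\tau]=\mathbb E[SS^\top\mid\mathcal H_\tau]$.

Let $\beta$ be the vector of row sums of the block's matrix. Then $S=\nabla\log\sum_i\varphi_\tau(i)\beta_i$, which is a weighted average of the vectors $\nabla\log\varphi_\tau(i)+\nabla\log\beta_i$.

Since $\tau$ takes at most $N$ values, $\mathbb EH_\tau^2\le CN$. Given $\mathcal H_\tau$ and $\xi_\tau=i$, the block is a process started from $i$, so Lemma 1(b) applies to it. Thus
$$\|S-S'\|_{L^2}\le C\sqrt N,\qquad\text{where } S'=\nabla\log\beta_{\xi_\tau}.$$
Finally, $\mathbb E[S'S'^\top\mid\mathcal H_\tau]=F_B(\varphi_\tau,\pi)$ and $\|S'\|_{L^2}\le C\sqrt B$. The Cauchy–Schwarz inequality completes the proof. ∎

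*Proof of Proposition 3.* Let $L$ be a large multiple of $m$. Let $\Omega_L$ be the set of words of length $L$ that are feasible from some state of $\mathcal S_0$ and have $\chi_{0,L}\le1/L$. By (10) and Markov's inequality, from any state of $\mathcal S_0$ and under any rule, the first $L$ observations lie in $\Omega_L$ with probability at least $1-C/L$.

By irreducibility and compactness, there is a multiple $N\ge L$ of $K$ with the following property. From any state of $\mathcal S_0$, under uniformly random gating, each given $\omega\in\Omega_L$ appears within $N$ bins, starting at a multiple of $K$, with probability at least $1-1/L$. Put $B=L^2N$.

A *protocol* is a triple $(i,\omega,\pi)$, where $\omega\in\Omega_L$ is feasible from $i\in\mathcal S_0$ and $\pi$ is a deterministic rule on $B$ bins. There are finitely many protocols. For a probability vector $a$ on them, let $I_a(\theta)$ be the $a$-average of
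$$B^{-1}F_B(\varphi_{i,\omega}(\theta),\pi).$$
Let $\mathcal D_L(\theta)$ be the polytope of all $I_a(\theta)$. The maps $I_a$ are bounded by $C$, and they are Lipschitz on $\Theta$ with a constant $C_L$.

We use the following fact twice. Cut time into frames of a fixed length that depends on $L$. In $J_T$, replace the contribution of each frame by its conditional expectation at the start of the frame, and discard the last incomplete frame. By Lemma 1(a) and orthogonality, this changes $J_T$ by at most $C_LT^{-1/2}$ in $L^2$.

*Every rule stays near $\mathcal D_L$.* Condition on the seed, and use frames of length $L+B$. The first $L$ bins of a frame contribute at most $CL$ in expected norm, and they produce a word $\omega$. The filter is then a convex combination of the $\varphi_{i,\omega}$ with $i\in\mathcal S_0$.

Apply Lemma 2 to the remaining $B$ bins. The matrix $F_B(\varphi_\tau,\pi)/B$ belongs to $\mathcal D_L(\theta)$ when $\omega\in\Omega_L$. The complementary event has conditional probability at most $C/L$, and on it the matrix is bounded by $C$. By convexity,
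$$\mathbb E_\theta\operatorname{dist}\big(J_T(\theta),\mathcal D_L(\theta)\big)\le C/L+C_LT^{-1/2}.\tag{15}$$

*Every point of $\mathcal D_L$ is nearly attained.* Use frames of length $N+B$. At the start of each frame, draw a protocol $(i,\omega,\pi)$ from $a$. Gate uniformly at random until $\omega$ has appeared, starting at a multiple of $K$ in this frame, or until $N$ bins have passed. Then use $\pi$ for $B$ bins, and fill the rest of the frame arbitrarily.

With conditional probability at least $1-1/L$, the word appears. In that case Lemma 1(c) places the filter within $1/L$ of $\varphi_{i,\omega}(\theta)$ in total variation. The error in Lemma 2 is at most $CB/L$. The other bins lie among the first $N$ and the last $N$ of the frame, and contribute at most $CN$ in expected norm.

This argument also allows an initial stage of $n$ bins, with $n$ a multiple of $K$, whose data are used to choose $a$. For every $\theta\in\Theta$ we obtain
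$$\mathbb E_\theta\|J_T(\theta)-I_a(\theta)\|\le C/L+C_LT^{-1/2}+Cn/T.\tag{16}$$

By (15), (16) with $n=0$, and Jensen's inequality, the Hausdorff distance between $\mathcal C_T(\theta)$ and $\mathcal D_L(\theta)$ is at most $C/L+C_LT^{-1/2}$. Hence $\mathcal C_T$ is uniformly Cauchy. Its limit $\mathcal C$ is compact, convex and within $C/L$ of $\mathcal D_L$. It is therefore continuous in $\theta$. The last assertion follows from (15). ∎

*Proof of Theorem 2.* By Proposition 3 and contiguity, $\operatorname{dist}(J_T,\mathcal C(\theta_0))\to0$ under $P_\sigma$. The bound (14) holds for every sequence of rules. So the left side of (4) is at least
$$\min_{J\in\mathcal C(\theta_0)}w_b(J+\sigma^{-2}I_d)$$
for all $b$ and $\sigma$. As $b,\sigma\to\infty$, these continuous functions of $J$ increase to $w(J)$. Since $\mathcal C(\theta_0)$ is compact, their minima increase to $V(\theta_0)$. ∎

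*Proof of Theorem 3.* **Consistency of the MLE.** Fix $\theta\ne\theta_0$. The conditional mean of $\exp\{\frac12(\psi_t(\theta)-\psi_t(\theta_0))\}$ is $1-e_t(\theta)$. Hence
$$\mathbb E_{\theta_0}\exp\Big\{\tfrac12\big(\ell_T(\theta)-\ell_T(\theta_0)\big)+\sum_{t<T}e_t(\theta)\Big\}\le1.$$
By Markov's inequality and Assumption 3, $\ell_T(\theta)-\ell_T(\theta_0)\le-c(\theta)T$ with probability tending to one.

Given $\varepsilon>0$, choose $\Lambda$ such that $\sum_{t<T}H_t\le\Lambda T$ with probability at least $1-\varepsilon$, for every $T$. On this event, $\ell_T/T$ is $\Lambda$-Lipschitz on every ball in $\Theta'$. Cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$ by finitely many balls with centers $\theta$ in this set and radii $r_0\wedge c(\theta)/(2\Lambda)$. With probability at least $1-\varepsilon-o(1)$, we have $\ell_T<\ell_T(\theta_0)$ on all of them. This proves consistency.

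**Part 1.** By (12) and Lemma 1(a), uniformly for $\delta$ in a neighborhood of zero,
$$T^{-1}\nabla\ell_T(\theta_0+\delta)=T^{-1/2}\Delta_T-J_T\delta+O_P\big(T^{-1/2}\|\delta\|+\|\delta\|^2\big).\tag{17}$$

For the MLE, take $\delta=\hat\theta_T-\theta_0=o_P(1)$. The left side vanishes with probability tending to one. Since $J_T\succeq c_0I_d$, we first get $\delta=O_P(T^{-1/2})$, and then the claimed expansion.

For the one-step estimator, take $\delta=\tilde\theta_T-\theta_0$. The matrix $\hat J_T$ differs from $T^{-1}\sum_t s_ts_t^\top$ by at most $C\|\delta\|T^{-1}\sum_t H_t^2$, so (12) gives (5). Substituting (17),
$$\hat\theta_T^{\rm os}-\theta_0=T^{-1/2}\hat J_T^{-1}\Delta_T+O_P\big(T^{-1/2}\|\delta\|+\|\delta\|^2\big).$$
The remainder is $o_P(T^{-1/2})$, and $\hat J_T^{-1}-J_T^{-1}=o_P(1)$.

**Part 2.** Use the notation of the proof of Theorem 1. By Part 1 and contiguity, under $P_\sigma$,
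$$\sqrt T(\hat\theta_T-\theta_0)-\bar h_T=\sigma^{-2}J_T^{-1}\bar h_T+o_P(1).$$
Shifting $\mathcal N(0,A_T^{-1})$ by $v$ changes it by at most $\|A_T^{1/2}v\|$ in total variation. If $\sigma\ge1$ and $J_T\succeq c_0I_d$, then $\|A_T^{1/2}J_T^{-1}\|\le(1+c_0)^{1/2}/c_0$. By (13), the excess risk is therefore at most
$$C'\,\mathbb E_\sigma\big[1\wedge\sigma^{-2}\|\bar h_T\|\big]+o(1),$$
where $C'$ depends only on $c_0$ and $\sup W$.

Now $\|\bar h_T\|\le\|h\|+\|h-\bar h_T\|$. By (13) and $A_T^{-1}\preceq\sigma^2I_d$,
$$\limsup_TP_\sigma\big(\|\bar h_T\|>2\sigma^{3/2}\big)\le2P\big(\|\zeta\|>\sigma^{1/2}\big).$$
So the limiting excess risk tends to zero as $\sigma\to\infty$.

**Part 3.** We prove a stronger statement, which is needed for Theorem 4. Suppose $J_T-\hat I_T=o_P(1)$, where $\hat I_T$ is determined by the first $n=o(T)$ bins. Suppose also that, with probability tending to one, $\hat I_T$ lies in a fixed compact set of positive definite matrices. We claim that under $\theta_T$,
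$$\hat I_T^{1/2}\sqrt T(\hat\theta_T-\theta_T)\Rightarrow\mathcal N(0,I_d),\quad\text{asymptotically independently of }\hat I_T.\tag{18}$$

By Part 1, (17) and contiguity,
$$\sqrt T(\hat\theta_T-\theta_T)=\hat I_T^{-1}\Delta_T(\theta_T)+o_{P_{\theta_T}}(1).$$
The first relation in (12) also holds at $\theta_T$ under $P_{\theta_T}$, because the constants are uniform. The empirical outer products of the scores at $\theta_T$ and at $\theta_0$ differ by $o_P(1)$. Hence $J_T(\theta_T)=\hat I_T+o_{P_{\theta_T}}(1)$.

The first $n$ terms of $\Delta_T(\theta_T)$ are negligible in $L^2$. For a unit vector $v$, the remaining terms $T^{-1/2}v^\top\hat I_T^{-1/2}\nabla\psi_t(\theta_T)$ form a martingale difference array, conditionally on the first $n$ bins. Their conditional variances sum to $1+o_P(1)$. Their fourth moments, given the first $n$ bins, sum to $O_P(1/T)$. The martingale central limit theorem, applied conditionally, gives (18).

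A bowl-shaped function is continuous outside the boundaries of its sublevel sets at rational levels, and these boundaries are Lebesgue null. Passing to subsequences along which $\hat I_T$ converges in law, (18) therefore gives
$$\mathbb E_{\theta_T}\big[b\wedge W(\sqrt T(\hat\theta_T-\theta_T))\big]-\mathbb E_{\theta_T}w_b(\hat I_T)\to0,\tag{19}$$
where we set $w_b=b$ on singular matrices. Taking $\hat I_T=\mathcal I_0$ proves Part 3. ∎

*Proof of Theorem 4.* Fix $\theta_0\in\Theta_0$; the construction will not depend on it. Under the reference rule, $J_T\succeq c_0I_d$ with probability tending to one. By Proposition 3, $\mathcal C(\theta_0)$ then contains a positive definite matrix, so $V(\theta_0)<\infty$.

Run the reference rule for $n=K\lceil T^{2/3}\rceil$ bins, and let $\tilde\theta_T$ be the MLE from these bins. By Theorem 3, its error is $O_P(T^{-1/3})$.

Choose $L=L_T\to\infty$ so slowly that all the constants $C_L$ in the proof of Proposition 3 are eventually at most $T^{1/4}$. Choose $a$ to minimize $w(I_a(\tilde\theta_T))$, and put $\hat I_T=I_a(\tilde\theta_T)$. For the remaining bins, use the rule that led to (16). Report the one-step estimator built from $\tilde\theta_T$ and the whole record.

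By (16) and the Lipschitz bound on $I_a$, we have $J_T-\hat I_T=o_P(1)$. The polytope $\mathcal D_{L_T}(\tilde\theta_T)$ converges in probability to $\mathcal C(\theta_0)$. By continuity of $w$,
$$w(\hat I_T)\to V(\theta_0)\quad\text{in probability}.$$
So, with probability tending to one, $\hat I_T$ lies in the set
$$\{J\succeq0:\ \|J\|\le C,\ w(J)\le V(\theta_0)+1\},$$
which is a compact set of positive definite matrices. Condition 2 of Assumption 3 therefore holds for this rule, and (19) applies.

Since $w_b\le b\wedge w$, contiguity and (19) bound the limiting truncated risk by $V(\theta_0)$ along every sequence $\theta_T=\theta_0+O(T^{-1/2})$. This proves the upper bound. Theorem 2 gives equality. ∎
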